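# A Short Proof that Linear Arrow-Debreu Equilibria Can Be Computed Exactly in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of Jain's theorem that an exact equilibrium of a linear exchange market can be computed in polynomial time. We work in Jain's model: each person owns one good, utilities are non-negative integers, everybody likes some good, and every good is liked by somebody. The algorithm finds an equilibrium whenever one exists, and otherwise reports that there is none. It alternates two steps: lowering the prices of the most undersold goods, and rounding by Gaussian elimination. The proof uses no fixed point theorem, convex program, linear programming algorithm or maximum flow computation. Existence and rationality of equilibria, under Gale's condition, follow from the same argument.

## 1. Introduction

We present a new proof of the theorem of Jain [13] that linear exchange markets can be solved exactly in polynomial time. In such a market, which goes back to Walras, people sell the goods they own and spend the proceeds on the goods they like best. Prices are in equilibrium if everybody can do so and every good is exactly sold. Arrow and Debreu [1] proved a general existence theorem by a fixed point argument. Gale [10] determined exactly which linear markets have an equilibrium.

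The computational difficulty is that a price is also somebody's income. A price change that corrects the demand for one good changes what its owner can spend on the others.

Our proof rests on the observation that this feedback is harmless when undersold goods are made cheaper. Measure the imbalance of a good by its *deficit*, which is its price minus the money spent on it. Take a set of goods with positive deficits and lower their prices by a common factor. Then every deficit inside the set goes down and every deficit outside it goes up, in the weak sense. If the set consists of the largest deficits, the deficits move toward one another, and the sum of their pairwise distances shrinks geometrically.

That sum is piecewise linear. So after each price change we can move to a vertex of a polytope without increasing it. This keeps the numbers short. It also makes the algorithm stop at an exact equilibrium, because at a vertex the sum is either zero or not too small.

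The proof takes up Sections 4 to 7. Apart from elementary facts about directed graphs, it uses only Cramer's rule and the fact that Gaussian elimination solves rational linear systems in polynomial time [9]. Our aim is simplicity. The algorithm is not strongly polynomial and we claim no gain in speed. We do not revisit the side results of [13] on convexity and non-linear utilities.

## 2. Related Work

Earlier proofs follow two routes. The first is convex programming. Jain [13] describes the equilibria by a convex program, found earlier by Nenakov and Primak [14]. To solve it he needs the existence theorem, the rationality theorem of Eaves [8], and the ellipsoid method with simultaneous diophantine approximation [12]. Ye [15] uses an interior point method instead. Devanur, Garg and Végh [4] give another convex program and derive existence and rationality from its optimality conditions. An algorithm based on it still needs a convex programming solver.

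The second route is price adjustment, and it is the closer one to ours. Duan and Mehlhorn [7], building on Devanur, Papadimitriou, Saberi and Vazirani [5], gave the first combinatorial polynomial time algorithm. It was improved in [6], and Bei, Garg and Hoefer [2] extended the approach to other utilities. We take three ideas from [7, 2]: cutting the sorted imbalances at a gap, scaling the prices on one side by a common factor, and keeping some price at 1. As in [2], we measure signed imbalances on the goods.

These algorithms raise prices, and raising prices can enlarge the imbalances. Their analysis therefore treats large price increases separately and counts them through an upper bound on prices. For linear utilities they also need balanced flows, a separate treatment of precision, and a final procedure that extracts an exact equilibrium. In our algorithm every round decreases one potential, no flow problem is solved, and a single rounding lemma gives both precision and exactness.

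Several other ingredients have precedents.

- Descending prices were used for Fisher markets with budget-additive utilities in [3].
- The strongly polynomial algorithm of Garg and Végh [11] alternates price adjustment with the approximate solution of a linear program.
- Moving to a vertex by Gaussian elimination is the standard purification step of linear programming. The fact that optimality of purchases survives passing to a vertex underlies the rationality proof in [4].
- Our potential is, up to scaling, Gini's mean difference. It is classical that transfers from larger to smaller values decrease it.
- The reduction in Section 6 is the one in [13].

## 3. Model

We use the model of [13]. There are $n$ persons, and person $i$ owns one unit of the divisible good $i$. Markets with general endowments reduce to this form by splitting persons and goods [13, 4]. Person $i$ gets utility $\sum_j u_{ij}x_{ij}$ from the amounts $x_{ij}\ge 0$, where the $u_{ij}$ are integers between $0$ and $U$.

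We say that $i$ *likes* $j$ if $u_{ij}>0$. As in [13], everybody likes some good and every good is liked by somebody. The *liking graph* $G$ has an edge from $i$ to $j$ whenever $i$ likes $j$. Loops are allowed and count as cycles.

An *equilibrium* consists of prices $p$ and an assignment $x$ with two properties. Every good is exactly sold, that is, $\sum_i x_{ij}=1$. Every person $i$ gets a bundle of maximum utility among those costing at most $p_i$.

Equilibrium prices are positive, since a person who likes a free good has no optimal bundle. At positive prices, call $j$ a *best good* for $i$ if it maximizes $u_{ij}/p_j$. A bundle is optimal for $i$ exactly when it spends all of $p_i$ on her best goods.

**Theorem 1** *A market in this model has an equilibrium if and only if every person lies on a cycle of $G$. In that case an exact rational equilibrium can be computed deterministically in time polynomial in $n$ and $\log U$.*

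The condition is Gale's [10, 4], and it is easily tested. In Sections 4, 5 and 7 we assume that $G$ is strongly connected. Section 6 removes this assumption.

## 4. Spending Program

Our only variables are the amounts of money $f_{ij}$ that person $i$ spends on good $j$. We *define* prices and deficits by

$$p_i=\sum_j f_{ij},\qquad d_j=p_j-\sum_i f_{ij}.$$

Thus everybody automatically spends her whole income, and $\sum_j d_j=0$. The *spending program* asks for a matrix $f$ such that

$$
\begin{aligned}
&\text{(a)}\quad f_{ij}\ge 0 &&\text{for all } i,j,\\
&\text{(b)}\quad f_{ij}>0\ \Rightarrow\ u_{ij}\,p_k\ge u_{ik}\,p_j &&\text{for all } i,j,k,\\
&\text{(c)}\quad \textstyle\max_j p_j=1,\\
&\text{(d)}\quad d_j<0\ \Rightarrow\ p_j=1 &&\text{for all } j.
\end{aligned}
$$

We call such an $f$ *feasible*. One feasible point is obtained by letting each person $i$ spend one unit of money on a good that maximizes $u_{ij}$. All prices are then 1.

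We measure the distance from equilibrium by

$$\Phi(f)=\sum_{j<k}|d_j-d_k|.$$

Let $D=\max_j d_j$. Since $|d_j-d_k|\le (D-d_j)+(D-d_k)$ and the deficits sum to zero, every feasible point satisfies

$$\Phi\le n^2D\le n^2. \tag{1}$$

**Lemma 2** *At a feasible point all prices are positive, and everybody spends only on best goods. If also $\Phi=0$, then $p$ and $x_{ij}=f_{ij}/p_j$ form an equilibrium.*

**Proof :** Suppose some price is zero. By (c) and strong connectivity, some person $i$ with $p_i>0$ likes a good $k$ with $p_k=0$. She spends money on some good $j$, and (b) forces $p_j=0$. Then $d_j\le -f_{ij}<0$, contradicting (d).

So prices are positive, and (b) says that money goes only to best goods. If $\Phi=0$, the deficits are equal and sum to zero. Hence they all vanish, and every good is exactly sold. Q.E.D.

## 5. Solving the Spending Program

The algorithm alternates the two steps given by the next two lemmas. In both, polynomial time refers to the encoding length of $u$ and of the given point.

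**Lemma 3 (Descent)** *From a rational feasible point $f$ with $\Phi(f)>0$, we can compute in polynomial time a rational feasible point $f'$ with $\Phi(f')\le(1-n^{-3})\,\Phi(f)$.*

**Proof :** Some deficit is negative and some deficit is positive. So the $n$ numbers $\max(d_j,0)$ include both $0$ and $D>0$. Two consecutive values among them, say $\theta$ and $\theta+2\delta$, differ by at least $D/n$. By (1), $2\delta\ge\Phi(f)/n^3$. Partition the indices into the non-empty sets

$$S=\{j: d_j\ge\theta+2\delta\},\qquad T=\{k: d_k\le\theta\}.$$

Keeping $S$ and $T$ fixed, we change $f$ continuously by the following two moves. We stop, possibly in the middle of a move, as soon as $\sum_{j\in S}d_j$ has fallen by $\delta$.

- *Shift.* If some person $i$ spends on a good $k\in T$ and has a best good $j\in S$, transfer money from $f_{ik}$ to $f_{ij}$ until $f_{ik}=0$.
- *Discount.* Otherwise, multiply all rows $i\in S$ of $f$ by a factor $t$ that decreases from 1, until a shift becomes possible. This multiplies the prices in $S$ by $t$ and leaves the prices in $T$ unchanged.

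*Deficits in $S$ never rise, and deficits in $T$ never fall.* This is clear for a shift. In a discount, a good in $T$ keeps its price and can only lose revenue. A good $j\in S$ has deficit

$$t\Big(p_j-\sum_{i\in S}f_{ij}\Big)-\sum_{i\in T}f_{ij}, \tag{2}$$

where $p$ and $f$ are taken at the start of the move. The coefficient of $t$ is at least the deficit of $j$ at that time. By induction over the moves, that deficit has so far fallen by at most $\delta$, so it is positive. Hence (2) decreases with $t$.

At $t=0$ the expression (2) is at most zero, which would be a total fall of at least $2\delta$. So we stop before $t$ reaches zero.

The total rise in $T$ equals the total fall in $S$. Hence no deficit moves by more than $\delta$, and at all times

$$d_j\ \ge\ \theta+\delta\ \ge\ d_k\qquad (j\in S,\ k\in T). \tag{3}$$

*The point stays feasible.* Condition (a) is clear. For (b), a shift keeps the prices and moves money to a best good. During a discount, a best good in $S$ stays best. A good in $T$ on which $i$ spends stays best for her until a good in $S$ ties with it, and at that moment the discount ends.

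By (3), a good with negative deficit lies in $T$. Its deficit was then negative at the start, so its price was 1 and has not changed. This gives (d). Condition (c) holds because no price rises, and a good whose deficit was negative at the start keeps price 1.

*The procedure takes polynomial time.* The entries $f_{ik}$ with $k\in T$ never increase, and each completed shift makes one of them zero. Each completed discount is followed by a shift. So there are $O(n^2)$ moves.

A completed discount ends at the largest of the ratios $u_{ij}p_k/(u_{ik}p_j)$ with $j\in S$, $k\in T$ and $f_{ik}>0$. Consequently, after any completed move, the product $\tau$ of all discount factors so far is either 1 or such a ratio evaluated at the *initial* prices. Each entry of the current matrix is then a sum of initial entries from its row, multiplied by $\tau$ if the row is in $S$. The stopping point within the last move is the solution of one linear equation. So all numbers have polynomial length.

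*The potential falls.* Let $\varepsilon_j\ge0$ be the distance that $d_j$ has moved. These numbers sum to $\delta$ over $S$, and also to $\delta$ over $T$. By (3), the term $|d_j-d_k|$ falls by exactly $\varepsilon_j+\varepsilon_k$ when $j\in S$ and $k\in T$. Any other term rises by at most $\varepsilon_j+\varepsilon_k$. Therefore

$$\Phi(f')-\Phi(f)\le-\big(|T|+|S|\big)\delta+\big(|S|-1\big)\delta+\big(|T|-1\big)\delta=-2\delta\le-\frac{\Phi(f)}{n^3}.$$

Q.E.D.

Let $\Delta=(4nU)^{2n}$. The second lemma is plain linear algebra, and we prove it in Section 7.

**Lemma 4 (Rounding)** *From a rational feasible point $f$, we can compute in polynomial time a feasible point $g$ with $\Phi(g)\le\Phi(f)$ whose entries are rationals with a common denominator at most $\Delta$.*

**Theorem 5** *If $G$ is strongly connected, an exact equilibrium with prices in $(0,1]$ can be computed in time polynomial in $n$ and $\log U$.*

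**Proof :** Start from the integral feasible point of Section 4. While $\Phi>0$, perform a *round*: apply Lemma 3 and then Lemma 4.

Each round starts from entries in $[0,1]$ with a common denominator at most $\Delta$, so it takes time polynomial in $n$ and $\log U$. By (1), after $r$ rounds we have $\Phi\le n^2e^{-r/n^3}$. But $\Phi$ is an integer combination of the entries, so it is either zero or at least $1/\Delta$.

Hence $\Phi=0$ after at most $n^3\ln(n^2\Delta)+1=O(n^4\log(nU))$ rounds. Lemma 2 then gives an equilibrium. Q.E.D.

## 6. General Case

We now drop the assumption that $G$ is strongly connected.

**Proof of Theorem 1 :** At an equilibrium, the payments $x_{ij}p_j$ form a circulation on $G$ that sends $p_i>0$ through each vertex $i$. A circulation decomposes into cycles, so every person lies on a cycle.

Conversely, suppose every person lies on a cycle. Then each strongly connected component is by itself a market in our model, and we solve it by Theorem 5. Number the components $C_1,C_2,\dots$ so that edges between different components go from lower to higher index. Let $\mu$ be the smallest price in any of these solutions, and let $M=U/\mu\ge 1$. Multiply the prices in $C_s$ by $M^s$, and keep all assignments.

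A person in $C_s$ now gets utility at least $M^{-s}$ per unit of money from the goods she buys. A good in a later component offers her at most $U/(\mu M^{s+1})=M^{-s}$. A good in an earlier component offers her nothing. So her bundle is still optimal, and we have an equilibrium. All numbers have polynomial length. Q.E.D.

The cycle condition is not stated in Section 7 of the conference version of [13], but it is needed. The graph with edges $1\to1$, $1\to2$, $2\to3$, $3\to3$, an example from [11], admits no equilibrium.

One may weaken the definition by allowing zero prices and excusing persons without income from optimizing. Then a solution always exists, and Theorem 5 finds one. Solve a component that no edge leaves, and let everybody else keep her own good at price zero.

## 7. Rounding via Gaussian Elimination

**Proof of Lemma 4 :** Consider the following affine functions of the $n^2$ entries, for all $i,j,k$:

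$$f_{ij},\qquad p_j-1,\qquad d_j,\qquad d_j-d_k,\qquad u_{ij}p_k-u_{ik}p_j.$$

We call them *forms*. Their coefficients are integers of absolute value at most $2U$. Define a polyhedron $P$ containing the given point $f$ by imposing one constraint for each form $h$:

$$h\ge0\ \text{ if } h(f)>0,\qquad h=0\ \text{ if } h(f)=0,\qquad h\le0\ \text{ if } h(f)<0.$$

Every point of $P$ is feasible. Indeed, (a) and (c) are inherited from $f$. If the hypothesis of (b) or (d) holds at a point of $P$, then it holds at $f$. So the conclusion holds at $f$, and therefore on all of $P$.

In particular, $P\subseteq[0,1]^{n^2}$. Also, $\Phi$ agrees on $P$ with a linear function, since no difference $d_j-d_k$ changes sign there.

Start with $g=f$. As long as the forms vanishing at $g$ do not determine $g$ uniquely, use Gaussian elimination to find a non-zero integer vector $v$ along which they all stay zero. Replace $v$ by $-v$ if necessary, so that the linear function does not increase along $v$. Move $g$ in direction $v$ as far as $P$ allows.

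Since $P$ is bounded, the move ends when a form $h$ that is not constant along $v$ becomes zero. This raises the rank of the linear parts of the vanishing forms. So there are at most $n^2$ moves.

The vector $v$ is computed from the coefficients of the forms alone, so its encoding length is polynomial in $n$ and $\log U$. The move replaces $g$ by $g-(h(g)/c)\,v$, where the integer $c=h(v)-h(0)$ also has polynomial length. Thus a common denominator of the entries is multiplied by at most $|c|$ in each move, and the whole procedure takes polynomial time.

At the end, $g$ is the only solution of the equations $h=0$ that it satisfies. Suppose $g$ has $s$ non-zero entries, and substitute zero for the other variables. The remaining equations have rank $s$. They involve only the $n$ row sums and the $n$ column sums, so $s\le 2n$. Cramer's rule, applied to $s$ independent equations, gives a common denominator at most $s!\,(2U)^s\le(4nU)^{2n}=\Delta$. Q.E.D.
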